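# Short convergence proofs for a globalized Levenberg–Marquardt method for equality-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov, Solodov and Uskov globalized the Levenberg–Marquardt method for the Lagrange optimality system by linesearch for a smooth two-parameter penalty function. We give a short self-contained proof of their global convergence theorem, under the same assumption of twice continuously differentiable data. The three cases with unbounded penalty parameters are settled by one passage to the limit in the descent test. In the remaining case, one of the two alternatives in the original conclusion is shown to hold always. We also give an elementary proof of their quadratic rate theorem. It concerns iterates converging to a solution where the data are three times differentiable and the second-order sufficient condition holds, with suitably chosen algorithm parameters. Its hypothesis that the penalty parameters eventually stop changing turns out to be redundant.

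**Keywords** Levenberg–Marquardt method · penalty function · global convergence · quadratic convergence · noncritical Lagrange multiplier

**Mathematics Subject Classification** 65K05 · 65K15 · 90C30

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ be twice differentiable, and consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0. \tag{1}$$

Write $z=(x,\lambda)\in\mathbb R^n\times\mathbb R^l$, and set

$$L(z)=f(x)+\langle\lambda,h(x)\rangle,\qquad \Phi_1(z)=h(x),\qquad \Phi_2(z)=\frac{\partial L}{\partial x}(z).$$

The mapping $\Phi=(\Phi_2,\Phi_1)$ is the gradient of $L$, so its Jacobian is symmetric. The Lagrange optimality system of (1) reads

$$\Phi(z)=0. \tag{2}$$

We impose no constraint qualification, so solutions of (2) may be nonisolated.

The Levenberg–Marquardt method is well suited to such equations; see [5, 13] and the survey [7]. To make it sensitive to the objective function, Izmailov, Solodov and Uskov [11] combined it with linesearch for the penalty function of Di Pillo and Grippo [4],

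$$\varphi_c(z)=L(z)+\frac{c_1}{2}\|\Phi_1(z)\|^2+\frac{c_2}{2}\|\Phi_2(z)\|^2, \tag{3}$$

where $c=(c_1,c_2)$ is adjusted during the run. The same function was used for stabilized sequential quadratic programming in [10]. A related method for unconstrained problems is studied in [9].

The main result of [11] is its global convergence theorem, [11, Theorem 1]. It distinguishes four cases, according to which penalty parameters remain bounded. In three of them, it concludes that certain accumulation points $\bar z$ are stationary for the squared residual of (2):

$$\Phi'(\bar z)\Phi(\bar z)=0. \tag{4}$$

These cases are proved one at a time, by estimating the quotients that define the new parameter values. When both parameters are bounded, the conclusion is that (4) or $\varphi_c'(\bar z)=0$ holds, and the proof refers to the theory of gradient-related directions in [2]. We know of no other proof of this theorem.

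Our proof uses the fact that the descent test is a linear inequality in $c$, with coefficients continuous wherever (4) fails. If (4) fails at the accumulation point in question, every unbounded parameter has a positive coefficient there, so the test cannot keep failing. This settles three cases at once, with no quotient to estimate. In the fourth case, a single trial stepsize is acceptable throughout a neighborhood of the accumulation point, and this gives (4) with no alternative. Both kinds of reasoning have a long history: see Polak [12] for locally uniform decrease, and Glad and Polak [8] for continuous tests controlling a single penalty parameter. We state the algorithm in Section 2 and prove the theorem in Section 3.

Section 4 treats the rate theorem, [11, Theorem 2]. Its original proof passes through two propositions and two lemmas. It also imports an error bound, a result of [10] on the Hessian of $\varphi_c$, and the local convergence theory of Fan and Yuan [5]. We use two short lemmas, proved in full. They also show that the penalty parameters are bounded, which is an assumption in [11, Theorem 2]; simultaneous divergence of both parameters was not excluded there. None of our proofs relies on anything beyond calculus and linear algebra.

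Some terminology remains to be fixed. Given a solution $\bar z=(\bar x,\bar\lambda)$ of (2), put

$$H=\frac{\partial^2L}{\partial x^2}(\bar z),\qquad A=h'(\bar x).$$

The multiplier $\bar\lambda$ is *noncritical* if $A\xi=0$ and $H\xi\in\operatorname{im}A^\top$ together imply $\xi=0$. These two relations give $\langle H\xi,\xi\rangle=0$. Hence noncriticality follows from the second-order sufficient condition (SOSC)

$$\langle H\xi,\xi\rangle>0\quad\forall\,\xi\in\ker A\setminus\{0\}. \tag{5}$$

## 2 The globalized Levenberg–Marquardt algorithm

Fix $\bar\sigma,q,\rho>0$ and $\tau>1$, and let $\Omega=\{z\mid\Phi'(z)\Phi(z)\ne0\}$. For $z\in\Omega$, put $\sigma(z)=\min\{\bar\sigma,\|\Phi(z)\|^q\}>0$. The Levenberg–Marquardt direction $d(z)\neq0$ is the unique solution of

$$\big((\Phi'(z))^2+\sigma(z)I\big)d=-\Phi'(z)\Phi(z). \tag{6}$$

Differentiating (3) gives, for all $z$ and $u$,

$$\langle\varphi_c'(z),u\rangle=\langle\Phi(z),u\rangle+\sum_{i=1}^2c_i\langle\Phi_i(z),\Phi_i'(z)u\rangle. \tag{7}$$

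Define on $\Omega$ the following functions, which do not depend on $c$:

$$a(z)=\langle\Phi(z),d(z)\rangle+\rho\|d(z)\|^\tau,\qquad b_i(z)=-\langle\Phi_i(z),\Phi_i'(z)d(z)\rangle,\quad i=1,2.$$

By (6), the sum $s=b_1+b_2$ satisfies

$$s(z)=-\langle\Phi'(z)\Phi(z),d(z)\rangle=\|\Phi'(z)d(z)\|^2+\sigma(z)\|d(z)\|^2>0. \tag{8}$$

By (7), the descent test

$$g_c(z):=\langle\varphi_c'(z),d(z)\rangle\le-\rho\|d(z)\|^\tau \tag{9}$$

is equivalent to

$$c_1b_1(z)+c_2b_2(z)\ge a(z). \tag{10}$$

In this notation, [11, Algorithm 1] is as follows.

**Algorithm 1** Besides $\bar\sigma,q,\rho,\tau$, the input consists of $\bar c_1,\bar c_2,\delta>0$, numbers $\nu,\varepsilon,\theta\in(0,1)$, and a point $z^0$. Initially $c=(\bar c_1,\bar c_2)$. For $k=0,1,\dots$:

1. Stop if $z^k\notin\Omega$.
2. Compute $d^k=d(z^k)$.
3. If (10) fails at $z^k$, take $(i,j)=(1,2)$ when $b_1(z^k)\ge\nu s(z^k)$, and $(i,j)=(2,1)$ otherwise, and update $c_i$ to
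$$\frac{a(z^k)-c_jb_j(z^k)}{b_i(z^k)}+\delta. \tag{11}$$
4. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ for which $z=z^k$ satisfies
$$\varphi_c(z+\alpha d(z))\le\varphi_c(z)+\varepsilon\alpha g_c(z). \tag{12}$$
5. Put $z^{k+1}=z^k+\alpha_kd^k$.

Let $c_{i,k}$ be the value of $c_i$ at the start of iteration $k$, and let $\mu=\min\{\nu,1-\nu\}$. Since $s=b_1+b_2$, the choice of $i$ in step 3 ensures that

$$b_i(z^k)\ge\mu s(z^k)>0\quad\text{whenever $c_i$ is updated at iteration $k$.} \tag{13}$$

Thus (11) is defined, and failure of (10) means that the old $c_i$ is less than the quotient in (11). An update therefore raises $c_i$ by more than $\delta$ and restores (10).

It follows that $g_c(z^k)<0$ in step 4, so the linesearch is finite and the algorithm is well-defined. It also follows that each parameter is either asymptotically constant or tends to $+\infty$.

## 3 Global convergence properties

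The next statement is [11, Theorem 1], strengthened in case (i) by omitting the alternative $\varphi_c'(\bar z)=0$.

**Theorem 1** *Assume that $f$ and $h$ are twice continuously differentiable on $\mathbb R^n$.*

*Then Algorithm 1 is well-defined. Unless it stops at a point satisfying (4), it produces an infinite sequence $\{z^k\}$, and $\bar z$ satisfies (4) in each of the following cases:*

*(i) Both parameters are asymptotically constant, and $\bar z$ is an accumulation point of $\{z^k\}$.*

*(ii) The parameter $c_2$ is asymptotically constant, $c_1$ is updated at every iteration in an infinite set $K$, and $\bar z$ is an accumulation point of $\{z^k\mid k\in K\}$.*

*(iii) The conditions of (ii) hold with $c_1$ and $c_2$ interchanged.*

*(iv) Both parameters are updated infinitely often, and $z^k\to\bar z$.*

*Proof* Well-definedness was checked in Section 2. Suppose that (4) fails, that is, $\bar z\in\Omega$. The set $\Omega$ is open, and $d$, $a$, $b_1$, $b_2$ and each $g_c$ are continuous on it.

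In case (i), let $c$ be the final pair of parameters. Passing to the limit in (9) gives $g_c(\bar z)<0$. Hence (12) holds strictly at $\bar z$ for some $\alpha=\theta^m$. On a neighborhood of $\bar z$, inequality (12) then holds with this same $\alpha$, and also $g_c\le g_c(\bar z)/2$. Consequently, for infinitely many $k$ we have $\alpha_k\ge\theta^m$ and

$$\varphi_c(z^{k+1})\le\varphi_c(z^k)-\varepsilon\theta^m|g_c(\bar z)|/2.$$

The sequence $\{\varphi_c(z^k)\}$ is eventually decreasing, so it tends to $-\infty$. This is impossible, since a subsequence tends to $\varphi_c(\bar z)$.

In cases (ii) and (iii), shrink $K$ so that $z^k\to\bar z$ along $K$. In case (iv), let $K$ consist of all iterations with an update. In all three cases $z^k\to\bar z$ along $K$, and

$$c_{1,k}b_1(z^k)+c_{2,k}b_2(z^k)<a(z^k)\quad\forall\,k\in K. \tag{14}$$

If $c_i$ is asymptotically constant, its term in (14) is bounded. Otherwise, $c_i$ is updated infinitely often within $K$. Then $c_{i,k}\to+\infty$, and (13) gives $b_i(\bar z)\ge\mu s(\bar z)>0$, so its term tends to $+\infty$ along $K$. At least one parameter is of the second kind. Thus the left-hand side of (14) tends to $+\infty$, while the right-hand side tends to $a(\bar z)$, a contradiction. □

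## 4 Quadratic convergence

Let $\bar z=(\bar x,\bar\lambda)$ solve (2), and put

$$\bar J=\Phi'(\bar z)=\begin{pmatrix}H&A^\top\\A&0\end{pmatrix},\qquad N=\{0\}\times\ker A^\top.$$

The mapping $\Phi$ vanishes on the affine set $\bar z+N$. If $\bar\lambda$ is noncritical, the definition gives $\ker\bar J=N$. Let $P$ be the orthogonal projector onto $N^\perp$.

Estimates like (15) below are known for general equations [5, 13]. As in [1, 6], we view (6) as a perturbed normal equation. Because the solution set here is locally affine, the fixed projector $P$ replaces the singular value analysis of [5].

**Lemma 1** *Assume that $f$ and $h$ are three times differentiable at $\bar x$, that $\bar z$ solves (2) with $\bar\lambda$ noncritical, and that $q\in[1,2]$. For $z\in\Omega$, write $e=P(z-\bar z)$, $r=\|e\|$ and $d=d(z)$.*

*Then, as $z\to\bar z$,*

$$d=O(r),\qquad e+Pd=O(r^2), \tag{15}$$

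*and, uniformly in $t\in[0,1]$,*

$$\Phi(z+td)=(1-t)\bar Je+o(r),\qquad\Phi'(z+td)d=-\bar Je+o(r). \tag{16}$$

*Proof* Put $\hat z=z-e\in\bar z+N$ and $\hat J=\Phi'(\hat z)$. Since $\Phi$ vanishes on $\bar z+N$, we have $\Phi(\hat z)=0$ (so $r>0$), and $\hat J$ vanishes on $N$. By symmetry, $\hat J=\hat JP=P\hat J$. Moreover, $\hat J\to\bar J$, and $\bar J$ is injective on $N^\perp$. Hence there is $\kappa>0$ such that, for $z$ near $\bar z$ and all $u$,

$$\|\hat Ju\|\ge\kappa\|Pu\|,\qquad\text{and therefore}\qquad\|\hat J^2u\|\ge\kappa^2\|Pu\|. \tag{17}$$

The primal part of $\hat z$ is $\bar x$, where $f''$ and $h''$ are differentiable, and $\Phi'$ is affine in $\lambda$. This gives the first of the following estimates as $u\to0$, uniformly in $z$ near $\bar z$. The second follows by the mean-value inequality:

$$\Phi'(\hat z+u)=\hat J+O(\|u\|),\qquad\Phi(\hat z+u)=\hat Ju+O(\|u\|^2). \tag{18}$$

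Taking $u=e$, we find that

$$J:=\Phi'(z)=\hat J+O(r),\qquad w:=\Phi(z)-Je=O(r^2).$$

By (17) and (18), $\|\Phi(z)\|$ lies between two positive multiples of $r$. As $q\in[1,2]$, the number $\sigma=\sigma(z)$ thus satisfies $\sigma=O(r)$ and $r=O(\sqrt\sigma)$.

Equation (6) can be written as

$$(J^2+\sigma I)(e+d)=\sigma e-Jw. \tag{19}$$

Every eigenvalue $\omega$ of the symmetric matrix $J$ satisfies $\sigma/(\omega^2+\sigma)\le1$ and $|\omega|/(\omega^2+\sigma)\le1/(2\sqrt\sigma)$. Hence

$$\|e+d\|\le r+\frac{\|w\|}{2\sqrt\sigma}=O(r),$$

so $d=O(r)$. Using (19) again,

$$\hat J^2(e+d)=J^2(e+d)+O(r^2)=-\sigma d-Jw+O(r^2)=O(r^2).$$

Together with (17), this proves (15).

Finally, $\hat Je=\bar Je+o(r)$ and $\hat Jd=\hat JPd=-\bar Je+o(r)$. Substituting $u=e+td$ into (18) now gives (16). □

The behavior of $\varphi_c$ along the step is governed by the quadratic form

$$Q_c(u)=\langle\bar Ju,u\rangle+c_1\|\Phi_1'(\bar z)u\|^2+c_2\|\Phi_2'(\bar z)u\|^2.$$

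The next fact is essentially [10, Proposition 5.3]. We include its proof, which is the classical Finsler–Debreu argument; see [3].

**Lemma 2** *Assume that $\bar z$ solves (2) and satisfies SOSC (5), and fix $c_2>0$.*

*Then $Q_c$ is positive definite on $N^\perp$ for all sufficiently large $c_1$.*

*Proof* For $u=(\xi,\eta)$ we have

$$Q_c(u)=\langle H\xi,\xi\rangle+2\langle A\xi,\eta\rangle+c_1\|A\xi\|^2+c_2\|H\xi+A^\top\eta\|^2.$$

The compact sets $\{u\in N^\perp\mid\|u\|=1,\ Q_c(u)\le0\}$ shrink as $c_1$ grows. If none is empty, they have a common point $u$. This point must satisfy $A\xi=0$, and hence

$$\langle H\xi,\xi\rangle+c_2\|H\xi+A^\top\eta\|^2\le0.$$

By (5), $\xi=0$, and then $A^\top\eta=0$. Thus $u\in N\cap N^\perp$, which contradicts $\|u\|=1$. □

Since SOSC implies noncriticality, case (b) of the next theorem contains [11, Theorem 2]. It does not assume that the penalty parameters are asymptotically constant, nor that $\rho$ is small when $\tau=2$.

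**Theorem 2** *Assume that $f$ and $h$ are three times differentiable at $\bar x$, and that $\bar z=(\bar x,\bar\lambda)$ solves (2) with $\bar\lambda$ noncritical. Let Algorithm 1, with $q\in[1,2]$, $\tau\ge2$ and $\varepsilon\in(0,1/2)$, produce an infinite sequence $z^k\to\bar z$.*

*Then $c_1$ and $c_2$ are asymptotically constant. Suppose in addition that one of the following holds:*

*(a) $\tau=2$.*

*(b) SOSC (5) is satisfied, and $\bar c_1$ exceeds a threshold depending only on $\bar c_2$, $H$ and $A$.*

*Then $\alpha_k=1$ for all large $k$, and $\|z^{k+1}-\bar z\|=O(\|z^k-\bar z\|^2)$.*

*Proof* Put $e^k=P(z^k-\bar z)$ and $r_k=\|e^k\|$. Since $\tau\ge2$, Lemma 1 with $t=0$ gives

$$a(z^k)=O(r_k^2),\qquad b_j(z^k)=\|\Phi_j'(\bar z)e^k\|^2+o(r_k^2),\quad j=1,2.$$

In particular, $s(z^k)=\|\bar Je^k\|^2+o(r_k^2)$ is eventually at least a fixed positive multiple of $r_k^2$. So there is $M>0$ such that, for large $k$,

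$$a(z^k)\le M\mu s(z^k),\qquad -b_j(z^k)\le\tfrac12\mu s(z^k),\quad j=1,2.$$

By (13), any value (11) computed at such an iteration is at most

$$M+\delta+\tfrac12c_{j,k}\le\max\{c_{j,k},\,2(M+\delta)\}.$$

Hence $\max\{c_{1,k},c_{2,k},2(M+\delta)\}$ is eventually nonincreasing. Both parameters are therefore bounded, and so asymptotically constant. Let $c$ be their final pair of values.

We next verify the unit stepsize by the usual comparison of $\varepsilon$ with $1/2$, as in [10, 11]. Since $\bar J=P\bar J$, estimate (15) gives $\langle\bar Je^k,d^k\rangle=-\langle\bar Je^k,e^k\rangle+o(r_k^2)$. Inserting (16) into (7), we obtain, uniformly in $t\in[0,1]$,

$$\langle\varphi_c'(z^k+td^k),d^k\rangle=-(1-t)Q_c(e^k)+o(r_k^2). \tag{20}$$

Apply the mean-value theorem on $[0,1]$ to $t\mapsto\varphi_c(z^k+td^k)+(t-t^2/2)Q_c(e^k)$, and use (20) at $t=0$ to express $g_c(z^k)$. The result is

$$\varphi_c(z^k+d^k)-\varphi_c(z^k)-\varepsilon g_c(z^k)=-\left(\tfrac12-\varepsilon\right)Q_c(e^k)+o(r_k^2).$$

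Thus $\alpha_k=1$ eventually, provided that $Q_c(e^k)\ge\gamma r_k^2$ for some $\gamma>0$ and all large $k$. In case (b), this bound follows from Lemma 2, because $Q_c\ge Q_{(\bar c_1,\bar c_2)}$. In case (a), it follows from (20), (9) and (15):

$$Q_c(e^k)+o(r_k^2)=-g_c(z^k)\ge\rho\|d^k\|^2\ge\rho\|Pd^k\|^2=\rho r_k^2+o(r_k^2).$$

Once the steps are full, $e^{k+1}=e^k+Pd^k$, so (15) gives $r_{k+1}=O(r_k^2)$. In particular, $r_{k+1}\le r_k/2$ for large $k$. Summing the remaining steps, as in [5], yields

$$\|z^{k+1}-\bar z\|\le\sum_{m>k}\|d^m\|=O\Big(\sum_{m>k}r_m\Big)=O(r_{k+1})=O(r_k^2).$$

Since $r_k\le\|z^k-\bar z\|$, the rate is quadratic. □
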